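# On the All-Origins Constrained Least-cost Tour Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Least-cost Tour (CLT) problem asks for a cheapest closed walk from a given origin whose weight lies in a window $[W_1,W_2]$. We ask how well its optimum can be estimated for every origin at once, in about the time needed to read the graph. We consider undirected graphs with polynomially bounded integer data, edge weights at most $U$, and windows of width at least $2U-1$. The answer is an explicit staircase function $\theta(t)$ of $t=W_1/U$, with $\theta(1)=2$, $\theta(2)=\theta(3)=4/3$, and steps that accumulate at every odd integer. We prove that $\theta(t)$ is exactly the worst-case loss from going home the way one came. We then build, in deterministic near-linear time, an index that answers queries within a factor $\theta(t)+\varepsilon$. No constant ratio below $\theta(t)$ is achievable in almost-linear time, unless triangles in $n$-vertex graphs of maximum degree $\sqrt n$ can be detected in truly subquadratic time. For a single origin, and for all origins of a planar graph, we obtain ratio $1+\varepsilon$ in near-linear time.

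## 1 Introduction

O'Hara, Ramanujan and Damoulas [15] introduced CLT to plan runs through polluted cities. The weight of a street is its length, and its cost is the pollution inhaled along it. They prove that CLT is $\mathcal{NP}$-hard even on a path. They also propose the Déjà Vu heuristic, which walks to a cheap edge, repeats it, and returns along the same path. It is motivated by a continuous relaxation and does well in their experiments, but no approximation ratio is proved for it.

A route-planning service has users at every intersection, and each pollution forecast changes all the costs. To map the cleanest available run from each address, it must solve CLT for all origins. Tours that return the way they came suit this task: only the outward half has to be found, and one search can serve every origin. This raises two questions. How much is lost by retracing one's steps? Can any comparably fast algorithm lose less?

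The two questions have the same answer. For $t>1$, write

$$t=q+r,\qquad q \text{ an odd integer},\qquad 0<r\le 2,\qquad i=\lceil 1/r\rceil,$$

and define

$$z(t)=q+\frac 2i,\qquad \theta(t)=1+\frac1{z(t)}.\tag{1}$$

For $t\le1$, put $z(t)=1$ and $\theta(t)=2$. The function $\theta$ is non-increasing. Some of its values are as follows.

| $t$ | $(0,1]$ | $[\frac43,\frac32)$ | $[\frac32,2)$ | $[2,3]$ | $[\frac{10}3,\frac72)$ | $[\frac72,4)$ | $[4,5]$ |
|---|---|---|---|---|---|---|---|
| $\theta(t)$ | $2$ | $8/5$ | $3/2$ | $4/3$ | $14/11$ | $5/4$ | $6/5$ |

Round trips of prescribed length have mostly been studied through heuristics and search methods [9, 11, 13]. The closest theoretical work concerns two other problems. In Restricted Shortest Paths (RSP), both edge functions are to be kept small. Bernstein [7] approximates both within $1+\varepsilon$ in almost-linear time on undirected graphs, and Ashvinkumar [5] does so deterministically in near-linear time. CLT differs in that its weight is bounded from below, and we meet this bound exactly. In All-Nodes Shortest Cycles [8], one seeks a short cycle through every vertex. There, retracing is forbidden, and there is no weight requirement. We know of no earlier work on all-origins CLT or on the worst-case loss from retracing.

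**Table 1.** Summary of results, for polynomially bounded data and $W_2-W_1\ge 2U-1$. Lower bounds marked $^*$ assume the Triangle hypothesis of Section 3.

| Task | Ratio | Time |
|---|---|---|
| All origins, $W_1/U\ge t$ | $\theta(t)+\varepsilon$ | $\tilde O(m)$ |
| The same, $t\ge 3/2$ | any constant below $\theta(t)$ | at least $m^{4/3-o(1)}$ $^*$ |
| The same, $1<t<3/2$ | any constant below $\theta(t)$ | at least $m^{1+\Omega(t-1)}$ $^*$ |
| All origins, any $W_1/U$ | $2-\varepsilon$, for $\varepsilon\le1/3$ | between $m^{1+\varepsilon/40}$ $^*$ and $\tilde O(m^{1+6\varepsilon})$ |
| One origin | $1+\varepsilon$ | $\tilde O(m)$ |
| All origins, planar graph | $1+\varepsilon$ | $\tilde O(n)$ |

Table 1 lists our contributions. Section 3 proves the lower bounds by reductions from cycle detection. Section 4 shows that retracing loses a factor of exactly $\theta(t)$ in the worst case. Section 5 gives the algorithms, which use the RSP algorithm of [5] as a subroutine. Two technical proofs are in the appendix.

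## 2 Problem definition

Let $G$ be a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertex. Each edge $e$ has a positive integer cost $c(e)$ and a positive integer weight $w(e)\le U$. Costs and weights of walks count repeated edges with multiplicity.

A *tour* from $s$ is a closed walk starting at $s$. It is *weight-feasible* if its weight lies in $[W_1,W_2]$, where $W_1\le W_2$ are positive integers. We write $\mathrm{OPT}(s)$ for the least cost of a weight-feasible tour from $s$.

Throughout, all input numbers are at most $n^{O(1)}$, and

$$W_2-W_1\ge 2U-1.\tag{2}$$

The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

**Definition 1.** An *$\alpha$-approximation for All-Origins CLT* returns, for every vertex $s$, a number in $[\mathrm{OPT}(s),\alpha\,\mathrm{OPT}(s)]$. If randomised, it succeeds with probability at least $2/3$. A *$t$-instance* is an instance with $W_1/U\ge t$. An *index* is a data structure, built from $G$ and an upper bound on $W_1$, that returns such a number for a query $(s,W_1,W_2)$.

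Every non-empty tour $\mathcal T$ can be written as $PeQ$, where $e$ is an edge and $w(P),w(Q)\le w(\mathcal T)/2$. To see this, take $e$ to be the first edge at which the accumulated weight exceeds $w(\mathcal T)/2$. Reversing $\mathcal T$ if necessary, we may assume $w(P)\ge w(Q)$. We call this a *median split*.

**Lemma 1.** Under (2), $\mathrm{OPT}(s)$ equals the least cost of a tour from $s$ of weight at least $W_1$.

*Proof.* Suppose $w(\mathcal T)>W_2$, so that $w(\mathcal T)\ge W_1+2U$. In a median split, both $P$ and $Q$ have weight at least $w(\mathcal T)/2-U\ge W_1/2$. Follow the cheaper of the two from $s$ until its weight first reaches $W_1/2$, and then walk back. This tour costs at most $c(\mathcal T)$, and its weight lies in $[W_1,W_1+2U-1]$. ∎

The width in (2) is the natural limit. If all weights equal $U\ge1$ and the window is $[2U+1,4U-1]$, then $s$ has a weight-feasible tour if and only if it lies on a triangle. So at width $2U-2$, even feasibility for all origins is as hard as triangle detection.

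## 3 Hardness

We use the following assumption, which appears in [1, Corollary 1.11].

**Triangle hypothesis.** For every $\gamma>0$, no randomised algorithm detects a triangle in $n$-vertex graphs of maximum degree $\sqrt n$ in time $O(n^{2-\gamma})$.

The 3SUM and APSP hypotheses were recently refuted through an algorithm for lopsided triangle problems [2]. We use neither of them. To our knowledge, the hypothesis above remains open.

**Theorem 1.** Fix $t>0$, $\delta>0$ and $\alpha<\theta(t)$. Suppose All-Origins CLT has an $\alpha$-approximation on $t$-instances that runs in time $O(m^{1+\delta})$. With $q$ and $i$ as in (1), the following hold.

- **(a)** If $t\ge3/2$, triangles in $m$-edge graphs can be detected in randomised time $O(m^{1+\delta})$.
- **(b)** If $t>3$, the same holds for directed cycles of any fixed length $k$ with $3\le k\le q$.
- **(c)** If $1<t<3/2$ and $\delta<1/(13(i+2))$, the Triangle hypothesis is false.
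- **(d)** If $t\le1$, $\alpha=2-\varepsilon$ with $0<\varepsilon\le1/3$, and $\delta\le\varepsilon/40$, the Triangle hypothesis is false.

All our instances use two kinds of edge. Fix $t=q+r>1$ and write $Z=z(t)$. If $i=1$, put $\rho=2$. Otherwise, choose a rational $\rho$ with $r\le\rho<1/(i-1)$.

- A *light* edge has weight $\rho/2$ and cost $1/i$.
- A *heavy* edge has weight $1$ and cost $1$.

Set $U=1$, $W_1=q+\rho$ and $W_2=W_1+2$. Multiplying by constants gives an integral $t$-instance that satisfies (2). We keep the unscaled values in the proofs. A tour with two light and $q$ heavy edges has weight $W_1$ and cost $Z$.

**Lemma 2.** Suppose the light edges are exactly the edges meeting an independent set $A$. If a tour from $s\in A$ has weight at least $q+\rho$ and traverses heavy edges an even number of times, then it costs at least $Z+1$.

*Proof.* Each visit to $A$ accounts for two light traversals, so there are $2a$ of them for some $a\ge1$. Let $b$ be the number of heavy traversals. The cost is $b+2a/i$. If $b\ge q+1$, we are done.

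Otherwise $j=q-b$ is a positive odd integer, and the weight condition gives $a-1\ge j/\rho$. We claim that $a-1\ge i(j+1)/2$. If $i=1$, this follows from $\rho=2$ because $j$ is odd. If $i\ge2$, then $a-1>j(i-1)$, so

$$a-1\ \ge\ j(i-1)+1\ =\ \frac{i(j+1)}2+(j-1)\Big(\frac i2-1\Big)\ \ge\ \frac{i(j+1)}2 .$$

The cost is therefore at least $(q-j)+2/i+(j+1)=Z+1$. ∎

*Proof of Theorem 1.* First let $t>1$. Call an origin in $A$ *flagged* if its estimate is below $Z+1$. Since $\alpha Z<Z+1$, every origin with $\mathrm{OPT}(s)\le Z$ is flagged. By Lemma 2, every flagged origin has a tour of cost below $Z+1$ with an odd number $b$ of heavy traversals. This tour has at least two light traversals, so $b\le q$.

*The case $t>3$.* Let $H$ be an undirected graph with layers $V_0,\dots,V_{q-1}$, whose edges join cyclically consecutive layers. A *layered cycle* is a $q$-cycle with one vertex in each layer. Make every edge of $H$ heavy, and attach to each vertex a new pendant origin by a light edge. These origins form $A$.

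A layered cycle gives a flagged origin. Conversely, a flagged origin gives a closed walk in $H$ of odd length $b\le q$. Its steps change the layer by $\pm1$, and their sum is an odd multiple of $q$. Hence $b=q$, all steps have the same sign, and the walk is a layered cycle.

To detect a directed $k$-cycle, colour the vertices randomly with $\mathbb Z_k$ as in [3]. Keep only the arcs from each colour to the next, and forget their directions. A given $k$-cycle becomes a layered cycle with constant probability, and every layered cycle comes from a directed one. To obtain $q$ layers, repeatedly split a layer into two copies joined by a matching. This proves (b), and also (a) for $t>3$.

*The case $1<t\le3$.* Now $q=1$. Given a tripartite graph with parts $A,B,C$, make the $B$–$C$ edges heavy and all others light. Every vertex of $A$ on a triangle is flagged. For a flagged origin we have $b=1$ and $1+2a/i<2+2/i$, so $2a+1\le i+2$. Thus

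$$\text{every flagged origin lies on a closed walk of odd length at most } i+2.\tag{3}$$

If $t\ge3/2$, then $i\le2$, and this walk is a triangle. Triangle detection reduces to the tripartite case by taking three copies of the vertex set, which completes (a). For $t<3/2$, longer cycles can cause false flags. Appendix A shows how to keep these rare, and so proves (c).

*The case $t\le1$.* Put $K=\lfloor2/\varepsilon\rfloor+1$ and $t'=1+1/(K-2)$. Then $1<t'<3/2$ and $\theta(t')=2-2/K>2-\varepsilon$. Also $\varepsilon/40<1/(13K)$. Every $t'$-instance is a $t$-instance, so (d) follows from (c). ∎

Part (a) gives the bound $m^{4/3-o(1)}$ in Table 1, because the graphs in the hypothesis have $O(n^{3/2})$ edges. Part (b) is stronger for large $t$. The $k$-Cycle hypothesis [4] states that for each $\gamma>0$ there is a $k$ for which directed $k$-cycles cannot be detected in time $O(m^{2-\gamma})$. Under that hypothesis, the exponent needed to beat $\theta(t)$ tends to $2$ as $t$ grows.

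## 4 Retracing tours

Let $G^\circ$ be obtained from $G$ by adding, for every edge $e$, a loop at each endpoint of $e$ with cost $c(e)$ and weight $w(e)$. A walk $P$ from $s$ in $G^\circ$ defines a tour in $G$. We follow $P$, replacing each loop by a trip across its edge and back, and then return along $P$, skipping the loops. This tour has cost $2c(P)$ and weight $2w(P)$.

**Definition 2.** Tours of this form are *retracing tours*. We write $\mathrm{RET}(s)$ for the least cost of a retracing tour from $s$ with weight at least $W_1$.

Every tour produced by the Déjà Vu heuristic is retracing. By Lemma 1, $\mathrm{OPT}(s)\le\mathrm{RET}(s)$.

**Theorem 2.** Every instance satisfies $\mathrm{RET}(s)\le\theta(W_1/U)\cdot\mathrm{OPT}(s)$. For every $t>0$, the supremum of $\mathrm{RET}(s)/\mathrm{OPT}(s)$ over $t$-instances is exactly $\theta(t)$.

*Proof.* Scale the weights so that $U=1$ and $W_1=t$. Let $\mathcal T=PeQ$ be a median split of an optimal tour. Put $\Delta=\mathrm{RET}(s)-c(\mathcal T)$, and assume $\Delta>0$. We must show that $c(\mathcal T)\ge z(t)\Delta$.

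The reverse of $eQ$ starts at $s$ and has weight at least $t/2$. Retracing it gives $2(c(\mathcal T)-c(P))\ge c(\mathcal T)+\Delta$, that is,

$$c(\mathcal T)\ge 2c(P)+\Delta.\tag{4}$$

This settles the case $t\le1$.

Now let $t=q+r>1$, with $q=2k-1$. Let $d=t/2-w(P)$ be the amount by which $P$ falls short. Since $2w(P)+1\ge w(\mathcal T)\ge t$, we have $d\le1/2$. We also have $d>0$, since otherwise $\mathrm{RET}(s)\le2c(P)<c(\mathcal T)$.

**Claim 1.** If $F$ is a multiset of edges of $P$, with arbitrary multiplicities, and $w(F)\ge d$, then $c(F)\ge\Delta$.

Indeed, inserting $F$ into $P$ as loops gives a walk of weight at least $t/2$ in $G^\circ$. By (4),

$$2c(P)+2c(F)\ge c(\mathcal T)+\Delta\ge2c(P)+2\Delta,$$

which proves the claim.

Regard $P$ as a multiset of edges. Any multiset of weight at least $d$ contains a *block* of weight in $[d,1]$. If some edge has weight at least $d$, take that edge. Otherwise, take a minimal sub-multiset of weight at least $d$, whose weight is below $2d\le1$.

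Since

$$w(P)\ge (t-1)/2=k-1+r/2,$$

we can remove $k-1$ blocks from $P$ in turn, leaving a remainder of weight at least $r/2$. By Claim 1, each block costs at least $\Delta$. Moreover, $i$ copies of the remainder weigh at least $ir/2\ge1/2\ge d$, so the remainder costs at least $\Delta/i$. Hence $c(P)\ge(k-1+1/i)\Delta$, and (4) gives

$$c(\mathcal T)\ge(2k-1+2/i)\,\Delta=z(t)\,\Delta .$$

Since $\theta$ is non-increasing, the supremum over $t$-instances is at most $\theta(t)$.

For tightness, we use the edges of Section 3. If $q\ge3$, take a heavy $q$-cycle with a pendant origin attached by a light edge. If $q=1$, take a triangle with two light edges at the origin and one heavy edge. In both cases $\mathrm{OPT}(s)\le Z$. A retracing tour uses every edge an even number of times, so $\mathrm{RET}(s)\ge Z+1$ by Lemma 2. For $t\le1$, use the instances for $1+1/i$ and let $i\to\infty$. ∎

## 5 Algorithms

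### 5.1 Heaviest walks under a budget

We rely on the following form of [5, Theorem 1].

**Proposition 1 (Ashvinkumar).** Suppose we are given a digraph with $m$ arcs, two positive arc functions $a,b$ of polynomially bounded aspect ratio, a source, thresholds $x,y>0$, and $\delta\in(0,1)$. In deterministic time $m\cdot\mathrm{poly}(\log n,1/\delta)$, one can compute a set of vertices with these properties:

- it contains every vertex reached by a path $P$ with $a(P)\le x$ and $b(P)\le y$;
- each of its vertices is reached by a path $P$ with $a(P)\le(1+\delta)x$ and $b(P)\le(1+\delta)y$.

We need a version with many sources, each carrying an offset. The error must be additive and independent of the size of the offsets. Appendix B proves the following.

**Lemma 3.** Let $H$ be an undirected multigraph with edge functions $0\le b\le a\le1$ and offsets $y:V(H)\to\mathbb R\cup\{\infty\}$. Let $x\in[0,2]$ and $\eta\in(0,1]$. In deterministic time $(|V(H)|+|E(H)|)\cdot\mathrm{poly}(\log n,1/\eta)$, one can compute $g:V(H)\to\mathbb R\cup\{\infty\}$ such that:

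1. $g(v)\le y(u)+b(P)$ for every $u$–$v$ walk $P$ with $a(P)\le x$;
2. if $g(v)<\infty$, then some $u$ and some $u$–$v$ walk $P$ satisfy $a(P)\le x+\eta$ and $y(u)+b(P)\le g(v)+\eta$.

For a vertex set $S$, let $M_S(v,C)$ be the largest weight of a walk from $S$ to $v$ of cost at most $C$, or $-\infty$ if there is none. The next lemma approximates the budget but gives up no weight. Its division into large and small edges follows the knapsack scheme of Ibarra and Kim [12].

**Lemma 4.** Given an undirected multigraph with $m$ edges, loops allowed, a set $S$ and a budget $C>0$, one can compute in deterministic time $\tilde O(m)$ numbers $\Omega(v)$ with

$$M_S(v,C)\le\Omega(v)\le M_S(v,(1+\varepsilon)C)\qquad\text{for all }v.$$

*Proof.* We prove the bound with $1+7\varepsilon$, assuming that $h=1/\varepsilon\ge3$ is an integer. Scale the costs so that $C=1$, and delete edges of cost above $1$. Call an edge *small* if its cost is at most $\varepsilon$, and *large* otherwise.

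*Guessing the best small edge.* Let $R$ range over the $O(\varepsilon^{-1}\log n)$ powers of $1+\varepsilon$ that cover the ratios $w(e)/c(e)$. For a given $R$, delete the small edges with ratio above $R$. Mark the endpoints of the remaining small edges with ratio at least $R/(1+\varepsilon)$. For every remaining edge, put

$$b(e)=c(e)-w(e)/R .$$

Small edges satisfy $0\le b(e)\le c(e)$, while large edges may have negative $b(e)$.

Take two copies of this graph. Join the two copies of each marked vertex by a small edge with $c=b=0$. A walk from the first copy to the second then projects to a walk that visits a marked vertex.

*The table.* Put $\eta=\varepsilon^2$. We compute values $y_{k,x}(v)$ for $0\le k\le2h+1$ and for multiples $x\in[0,2]$ of $\eta$. Initially $y_{0,0}=0$ on the first copy of $S$, and all other entries with $k=0$ are $\infty$. Let $y_{k+1,x}(v)$ be the minimum of:

- $y_{k,x}(v)$;
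- $y_{k,x-x'}(u)+b(e)$, over large edges $e=uv$ whose cost, rounded up to a multiple of $\eta$, is $x'\le x$;
- the output at $v$ of Lemma 3 on the small edges, with $a=c$, offsets $y_{k,x-x'}$ and budget $x'$, over multiples $x'\le x$ of $\eta$.

Let $g(v)$ be the minimum of $y_{2h+1,x}$ at the second copy of $v$, over $x\le1+3\varepsilon$. Put $\Omega_R(v)=R\,(1-g(v))$.

*No walk is missed.* Let $P$ be a walk from $S$ to $v$ of cost at most $1$ that uses a small edge. Choose $R$ so that the largest ratio among its small edges lies in $[R/(1+\varepsilon),R]$. Then $P$ survives the deletions and visits a marked vertex.

Its lift to the two copies splits into at most $2h+1$ pieces, each a large edge or a walk of small edges. Rounding up their costs adds at most $(2h+1)\eta\le3\varepsilon$. Induction on the pieces, using Lemma 3(1), gives $g(v)\le b(P)$. Hence

$$w(P)=R\,(c(P)-b(P))\le\Omega_R(v).$$

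*Every value is attained.* By induction and Lemma 3(2), each finite $y_{k,x}(v)$ has a witness walk with cost at most $x+k\eta$ and $b$-value at most $y_{k,x}(v)+k\eta$. So if $g(v)<\infty$, there is a walk $P'$ from $S$ to $v$ through a marked vertex with

$$c(P')\le1+6\varepsilon,\qquad w(P')\ge R\,(c(P')-g(v)-3\varepsilon).$$

Put $X=1+3\varepsilon-c(P')$. If $X\le0$, then $w(P')\ge\Omega_R(v)$ already. Otherwise, go back and forth on the small edge responsible for the mark until weight at least $RX$ has been added. This costs at most $(1+\varepsilon)X+2\varepsilon$. The resulting walk has weight at least $\Omega_R(v)$, and cost at most

$$(1+\varepsilon)(1+3\varepsilon)+2\varepsilon\le1+7\varepsilon .$$

*Walks without small edges.* For these, fill the same table on one copy of the large edges, with $b=-w$ and without the third option. Each finite entry is then the negated weight of an actual walk. Let $\Omega(v)$ be the largest value obtained from this run and from all choices of $R$. The number of calls to Lemma 3 is polynomial in $\log n$ and $1/\varepsilon$. ∎

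### 5.2 The retracing index

**Theorem 3.** Under the assumptions of Section 2, one can build an index in deterministic time $\tilde O(m)$ that answers each query $(s,W_1,W_2)$ in time $O(\varepsilon^{-1}\log n)$, within a factor $\theta(W_1/U)+\varepsilon$.

*Proof.* Let $C$ range over the powers of $1+\varepsilon$, from $1$ until $C$ exceeds the largest edge cost times the bound on $W_1$. For each $C$, apply Lemma 4 to $G^\circ$ with $S=V(G)$, and store the result $\Omega_C$. On a query, find the least $C$ with $2\Omega_C(s)\ge W_1$, and return $2(1+\varepsilon)C$.

Walks are reversible, so $M_{V(G)}(s,C)$ is the largest weight of a walk *starting* at $s$ with cost at most $C$. By Lemma 4, the answer therefore lies between $\mathrm{RET}(s)$ and $(1+\varepsilon)^2\,\mathrm{RET}(s)$. Apply Theorem 2 and rescale $\varepsilon$. ∎

Theorems 1 and 3 together give our main conclusion.

**Corollary 1.** Assume the Triangle hypothesis. For every fixed $t>0$, the infimum of the ratios achievable for All-Origins CLT on $t$-instances in time $m^{1+o(1)}$ is exactly $\theta(t)$.

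### 5.3 Going below ratio two

Retracing loses almost a factor of two only when a single edge carries almost all the cost of the optimal tour. In that case, an approximate shortest path offers a cheaper way home.

**Theorem 4.** Under the assumptions of Section 2, for every fixed integer $k\ge1$, an index with ratio $2-\frac1{2k}+\varepsilon$ can be built in expected time $\tilde O(mn^{1/k})$.

*Proof.* Thorup and Zwick [17] construct, in expected time $O(kmn^{1/k})$, an oracle that estimates any distance within a factor $2k-1$ in time $O(k)$. Use it to obtain, for each edge $e=uv$, a number $D(e)$ with

$$\mathrm{dist}_c(u,v)\le D(e)\le(2k-1)\,\mathrm{dist}_c(u,v).$$

Add to $G^\circ$ a further loop at $u$ and at $v$, with cost $(c(e)+D(e))/2$ and weight $w(e)/2$. A walk $P$ in this graph still yields a tour of cost at most $2c(P)$ and weight at least $2w(P)$. On the outward trip, we replace each new loop by $e$ followed by a cheapest path back. Build the index of Theorem 3 on this graph, after scaling to integers.

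Let $PeQ$ be a median split of an optimal tour of cost $Y$, and put $p=\max(c(P),c(Q))$. Retracing the cheaper of $Pe$ and the reverse of $eQ$ costs $2(Y-p)$.

Alternatively, follow $P$ and then the new loop of $e$. Twice the weight of this walk is $2w(P)+w(e)\ge W_1$. Twice its cost is at most

$$2c(P)+c(e)+(2k-1)(c(P)+c(Q))\le Y+(4k-2)p .$$

Use the first option if $p\ge Y/(4k)$, and the second otherwise. Either way, the cost is at most $(2-\frac1{2k})Y$. ∎

For $\varepsilon\le1/3$, take $k=\lfloor1/(3\varepsilon)\rfloor$ and accuracy $\varepsilon/2$. This gives ratio $2-\varepsilon$ in expected time $\tilde O(m^{1+6\varepsilon})$, matching Theorem 1(d) up to the coefficient of $\varepsilon$.

### 5.4 Single origins and planar graphs

The barrier at $\theta(t)$ disappears if there is only one origin, or if the graph is planar.

**Theorem 5.** Under the assumptions of Section 2, the following can be computed deterministically:

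- **(a)** a $(1+\varepsilon)$-approximation of $\mathrm{OPT}(s)$ for one given origin, in time $\tilde O(m)$;
- **(b)** an index with ratio $1+\varepsilon$ for a planar graph, in time $\tilde O(n)$.

*Proof.* We scan the budgets $C$ as in Theorem 3. By Lemma 1, it suffices to compute for each $C$ a number lying between $M_{\{s\}}(s,C)$ and $M_{\{s\}}(s,(1+O(\varepsilon))C)$. For (a), this is Lemma 4 with $S=\{s\}$.

For (b), we use the separators and portals of Thorup [16]. The separator lemma, based on [14], is as follows. In a planar graph with a rooted spanning tree and non-negative vertex masses, one can find in linear time three root paths whose removal leaves components of at most half the total mass.

Assume $G$ is connected and $1/\varepsilon$ is an integer. Take a least-cost tree from any root, with distances $d(v)$. For $j\ge0$, *band* $j$ is the subgraph induced by the vertices with $jC\le d(v)<(j+2)C$. Each vertex lies in at most two bands, and every tour of cost at most $C$ lies within one band. Every non-empty band $H$ has the following property.

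> $H$ has a rooted spanning forest whose root paths cost less than $2C$, and $H$ remains planar when an apex adjacent to all the roots is added.

To see this, restrict the tree to the band, and contract the part with $d(v)<jC$ into the apex.

Apply the separator lemma to $H$ with its apex, giving the apex mass zero and all other vertices mass one. This yields three paths in $H$, each of cost below $2C$. Each remaining component inherits the property above, since the paths can be contracted into the apex. We recurse on these components, to depth $O(\log n)$.

On the three paths, choose $O(1/\varepsilon)$ *portals* so that every path vertex is within cost $\varepsilon C$ of a portal, along its path. For each portal $x$ and each $1\le j\le1/\varepsilon+4$, apply Lemma 4 to $H$ with $S=\{x\}$ and budget $j\varepsilon C$. Call the result $\Omega_{x,j}$. At each $s\in V(H)$, record the largest value of

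$$\Omega_{x,j}(s)+\Omega_{x,j'}(s),\qquad j+j'\le1/\varepsilon+4 .$$

Every recorded value is at most the weight of some tour from $s$ of cost at most $(1+\varepsilon)(1+4\varepsilon)C$.

Conversely, consider a tour in $H$ from $s$ of cost at most $C$. If it avoids the three paths, it is handled by the recursion. Otherwise, add a detour to a portal $x$. This adds at most $2\varepsilon C$ to the cost and does not reduce the weight. The new tour splits into two walks between $s$ and $x$, so its weight is at most a recorded value.

We return the largest value recorded at $s$. The total time is $\tilde O(n)$. ∎

## 6 Final remarks

For windows satisfying (2), retracing one's steps loses a factor of exactly $\theta(W_1/U)$ in the worst case. Under the Triangle hypothesis, no almost-linear-time algorithm for all origins of a general graph can guarantee a smaller constant. This gives worst-case support to the out-and-back principle behind the Déjà Vu heuristic, although our guarantee concerns nearly optimal retracing tours and not that heuristic itself.

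Our running times contain large powers of $1/\varepsilon$ and $\log n$, and we have not implemented the algorithms. We leave open whether the ratio $\theta(t)$ itself can be attained in near-linear time, and the exact exponent needed to beat it.

## Appendix A: Hardness for $1<t<3/2$

We use [1, Theorem 1.10] with parameter $\beta=1/13$. This choice is allowed because $\beta<(3-\omega)/8$, where $\omega<2.373$ is the matrix multiplication exponent.

**Proposition 2 (Abboud, Bringmann, Khoury and Zamir).** There is a constant $\gamma>0$ and a randomised $O(n^{2-\gamma})$-time algorithm with the following behaviour. Given an $n$-vertex graph of maximum degree at most $\sqrt n$, it returns a set $E'$ of edges and $n^{3/2-3\beta}$ subgraphs such that:

- every edge of $E'$ lies in a triangle;
- every edge that lies in a triangle is in $E'$, or lies in a triangle of one of the subgraphs;
- with high probability, each subgraph has $O(n^{1/2+\beta})$ vertices and maximum degree $O(n^\beta)$;
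- with probability above $0.99$, no subgraph contains a 4-cycle.

*Proof of Theorem 1(c).* Put $K=i+2$. By taking coordinatewise medians of $O(\log n)$ runs, we may assume that all calls to the CLT algorithm succeed.

Apply Proposition 2. If $E'\ne\emptyset$, we report a triangle. Otherwise we search each subgraph $H$. It has no 4-cycle, at most $N=\Theta(n^{1/2+\beta})$ vertices, and maximum degree at most $d=\Theta(n^\beta)$.

We use a second round of the random slicing of [1]. Put $D=d^{1/K}$ and $g=\lceil d/D\rceil$, and colour the vertices of $H$ independently and uniformly with $g$ colours. By a Chernoff bound, with high probability each vertex has $O(D)$ neighbours of each colour.

*Triangles with a repeated colour.* We test each monochromatic edge for a triangle in time $\tilde O(d)$. The expected total time is $\tilde O(Nd^2/g)\le\tilde O(Nd^2/D)$.

*Triangles with three colours.* For each set of three colours, form the *slice* consisting of the edges between different classes among these three. Build the tripartite instance of Section 3 on the slice, and run the CLT algorithm. For each flagged origin, test all pairs of its neighbours in the slice, in time $\tilde O(D^2)$. This finds a triangle whenever the slice contains one.

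Each edge lies in at most $g$ slices, so the slices have $O(Nd^2/D)$ edges in total. Each slice has $O(Nd)\le O(n)$ edges. The calls to the CLT algorithm therefore take time $\tilde O(n^\delta Nd^2/D)$.

*Counting flagged origins.* By (3), a flagged origin lies on an odd closed walk of length at most $K$ in its slice. The edges of this walk contain a cycle. Hence the origin is the first vertex of a path $v_1,\dots,v_j$ in the slice, with $3\le j\le K$, such that $v_j$ is adjacent to $v_l$ for some $l\le j-2$.

The graph $H$ contains at most $KNd^{j-2}$ such configurations. Indeed, once $v_1,\dots,v_{j-1}$ and $l$ are chosen, $v_j$ is a common neighbour of two distinct vertices, and is unique because $H$ has no 4-cycle. A configuration lies in a given slice with probability at most $(3/g)^j$. The expected number of flags over all slices is thus at most

$$\sum_{j=3}^K g^3\cdot KNd^{j-2}(3/g)^j=O(NgD^{K-2}).$$

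Testing these origins takes expected time $\tilde O(NgD^K)=\tilde O(Nd^2/D)$.

*Total time.* Summing over all subgraphs $H$ gives expected time

$$n^{3/2-3\beta}\cdot\tilde O(n^\delta Nd^2/D)=\tilde O\big(n^{2+\delta-\beta/K}\big).$$

This is truly subquadratic when $\delta<1/(13K)$. Stopping after a large constant multiple of this time gives a bounded-error algorithm, which contradicts the Triangle hypothesis. ∎

## Appendix B: Proof of Lemma 3

We order the sources and use divide and conquer, revisiting a vertex only when its rounded answer changes. This idea comes from approximate replacement paths and incremental shortest paths [6, 10]. Here we apply it to two criteria.

**Set-up.** Write each finite offset as $y(u)=\lambda(u)+f(u)$, with $\lambda(u)\in\mathbb Z$ and $f(u)\in[0,1)$. List these vertices as $u_1,\dots,u_p$ in non-decreasing order of $\lambda$. We may assume $p\ge1$. The *vector* of a walk $P$ from $u_j$ is $(a(P),\,f(u_j)+b(P))$.

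Put $\Lambda=\lceil\log_2p\rceil+1$. Choose $\delta=\Theta(\eta/\Lambda)$ so that $1/\delta$ is an integer and $(3\Lambda+1)\delta\le\eta$. Let $\Gamma=\{0,\delta,\dots,3\}^2$. Vectors are compared coordinatewise, a scalar added to a vector is added to both coordinates, and $\lceil\cdot\rceil$ denotes rounding up to multiples of $\delta$.

We construct sets $A_0(v)\subseteq\dots\subseteq A_p(v)\subseteq\Gamma$ with two properties.

- **(C)** If a walk from $\{u_1,\dots,u_j\}$ to $v$ has vector at most $\zeta\in\Gamma$, then $\zeta\in A_j(v)$.
- **(S)** If $\zeta\in A_j(v)$, then some walk from $\{u_1,\dots,u_j\}$ to $v$ has vector at most $\zeta+3\Lambda\delta$.

Given these sets, define

$$g(v)=\min\{\lambda(u_j)+\zeta_2-\delta\ :\ \zeta\in A_j(v),\ \zeta_1\le\lceil x\rceil\}.$$

A walk with $a(P)\le x$ has its vector in $[0,3]^2$, because $b\le a$. Rounding this vector up and applying (C) gives part 1 of the lemma. Part 2 follows from (S), the ordering of the sources, and $(3\Lambda+1)\delta\le\eta$.

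**One search.** Suppose we are given a subgraph and a list of *starts* $(u,\xi)$, with $\xi\in[0,3]^2$. We can compute sets $B(v)\subseteq\Gamma$ with the following properties.

- If some start $(u,\xi)$ and $u$–$v$ walk $P$ satisfy $\xi+(a(P),b(P))\le\zeta$, then $\zeta\in B(v)$.
- If $\zeta\in B(v)$, then some start and walk satisfy $\xi+(a(P),b(P))\le\zeta+2\delta$.

To do this, add a new source with an arc of value $\xi$ to $u$ for each start. Replace each edge by two opposite arcs, discard loops, and subdivide parallel arcs. If the resulting digraph has $n'$ vertices, add $\delta/n'$ to both values of every arc. For each $\zeta\in\Gamma$, apply Proposition 1 with thresholds $\zeta+\delta$ and accuracy $\delta/4$. Both properties follow, since a simple path has fewer than $n'$ arcs.

**The recursion.** Put $A_0(v)=\emptyset$. Obtain $A_p$ from one search on all of $H$, with starts $(u_j,(0,f(u_j)))$. We then process the interval $(0,p)$.

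To process an interval $(l,r)$ with $r-l\ge2$, let $j=\lfloor(l+r)/2\rfloor$. Call $v$ *active* if $A_l(v)\ne A_r(v)$. For inactive $v$, set $A_j(v)=A_l(v)$. Run one search on the active vertices and their incident edges, with these starts:

- $(u_k,(0,f(u_k)))$, for each active $u_k$ with $k\le j$;
- $(u,\max(\zeta-\delta,0))$, for each inactive neighbour $u$ of an active vertex and each $\zeta\in A_l(u)$.

For active $v$, set

$$A_j(v)=A_l(v)\cup\big(B(v)\cap A_r(v)\big).$$

Then process $(l,j)$ and $(j,r)$. The sets are nested by construction.

**Property (C).** Take a walk from $\{u_1,\dots,u_j\}$ to $v$ with vector at most $\zeta\in\Gamma$. By (C) for $r$, we have $\zeta\in A_r(v)$. This suffices if $v$ is inactive, so suppose $v$ is active.

If every vertex of the walk is active, then $\zeta\in B(v)$. Otherwise, let $u$ be its last inactive vertex, and let $\xi$ be the vector of the prefix ending there. Then $\lceil\xi\rceil\in A_r(u)=A_l(u)$. The search therefore has a start at $u$ whose vector is at most $\xi$, and it includes all remaining edges of the walk. Again $\zeta\in B(v)$, so $\zeta\in A_j(v)$.

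**Property (S).** The sets $A_p$ have error at most $2\delta$. Each level of the recursion adds at most $\delta$ through the shifted starts, and at most $2\delta$ through the search. The witnesses used for $A_j$ begin either at a source of index at most $j$, or with a witness for $A_l$. There are at most $\Lambda-1$ levels, so the total error is at most $3\Lambda\delta$.

**Running time.** Since the sets are nested, each vertex is active in at most $|\Gamma|$ intervals on each level. The active vertices of an interval are found among those of its parent. We store $A_j(v)$ only when $j\in\{0,p\}$ or $v$ is active, and look up other values by binary search. The searches on one level thus have total size $O(|\Gamma|^2(|V(H)|+|E(H)|))$. Since $|\Gamma|=O(\Lambda^2/\eta^2)$, the stated bound follows. ∎
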